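# On the trade-off between cost and capacity in multi-item lot-sizing with setup times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-item capacitated lot-sizing in which each item has its own fixed setup time and its own time-varying setup and holding costs. Capacities are arbitrary, and production costs are allowed if they are non-speculative. Let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta=1$. We show that any solution of the Dantzig–Wolfe relaxation by items can be rounded so that its cost grows by a factor $\alpha+\varepsilon$, while the load of each period grows by a factor $\beta+\varepsilon$ plus a constant number of that period's largest lots. The constant is independent of the horizon and of the number of items. This gives a randomized algorithm whose cost is within $1+\varepsilon$ of optimal and which exceeds the capacities by a factor polynomial in $1/\varepsilon$. It also gives an exact threshold when the benchmark is the best solution in which no item takes more than a sufficiently small constant fraction of any period. A cost factor $\alpha$ and a capacity factor $\beta$ are then attainable in expected polynomial time if $1/\alpha+1/\beta<1$, and are $\mathcal{NP}$-hard to attain if $1/\alpha+1/\beta>1$. Adding the convex hulls of all single-period relaxations does not improve the worst-case trade-off.

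**Key words.** mixed integer programming – capacitated lot-sizing – setup times – Dantzig–Wolfe decomposition – approximation algorithms

## 1. Introduction

Solution methods for capacitated production planning rest on relaxations that keep one part of the problem intact, usually a single item or a single period. These relaxations perform well in computations. Much less is known about how weak they can be when there are many items and many periods.

In this paper we study this question for the multi-item capacitated lot-sizing problem with setup times (MCL) (see Trigeiro, Thomas, and McClain [1989]). With items $i=1,\dots,P$ and periods $j=1,\dots,T$, the problem is

$$\min\ \sum_{i=1}^P\sum_{j=1}^T\left(q^i_jy^i_j+h^i_js^i_j\right)\tag{1}$$

subject to

$$s^i_{j-1}+x^i_j=d^i_j+s^i_j\quad\text{for all } i,j,\tag{2}$$

$$\sum_{i=1}^P\left(x^i_j+t^iy^i_j\right)\le c_j\quad\text{for all } j,\tag{3}$$

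$$x^i_j\le(c_j-t^i)y^i_j\quad\text{for all } i,j,\tag{4}$$

$$x^i_j,s^i_j\ge0,\quad s^i_0=s^i_T=0,\quad y^i_j\in\{0,1\}\quad\text{for all } i,j.\tag{5}$$

The variables $x$, $y$, and $s$ represent production, setups, and inventory. The demands $d^i_j$, setup times $t^i$, setup costs $q^i_j$, and holding costs $h^i_j$ are nonnegative rationals, and the capacities $c_j$ are positive rationals. We call the left side of (3) the *load* of period $j$, and we write $t_{\max}=\max_it^i$.

Our results also cover unit production costs $p^i_j\ge0$ that are *non-speculative*, that is, $p^i_j+h^i_j\ge p^i_{j+1}$. Eliminating $x$ from the objective by (2) turns such costs into nonnegative holding costs plus a nonnegative constant.

Deciding whether MCL is feasible is strongly $\mathcal{NP}$-hard, so an efficient algorithm must be allowed some overtime. We therefore ask how much extra capacity is needed to come within a given factor of the cost of a relaxation.

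The relaxation by items goes back to Manne [1958], and its error was analyzed by Bitran and Matsuo [1986]. A basic solution has at most $T$ fractional items, so it can be rounded with an overtime of $T$ lots per period. Randomized rounding (Raghavan and Thompson [1987]) reduces this to $O(\log T)$ lots, at the price of a fixed factor $1+\varepsilon$ in cost and load. Miller, Nemhauser, and Savelsbergh [2003] introduced the single-period relaxation PI and derived cover and reverse cover inequalities for it. They pointed out that the interaction between periods is the main difficulty in applying such results to MCL. Bounds based on single periods have since been studied computationally, for example by de Araujo et al. [2015].

Constant guarantees are known for related models. If all items share one setup and there are no setup times, there is a 2-approximation for uniform capacities (Levi, Lodi, and Sviridenko [2008]) and a 10-approximation for arbitrary ones (Li [2017]). If each item has a single demand, MCL is close to generalized assignment (Shmoys and Tardos [1993]), to scheduling splittable jobs with setup times (Correa et al. [2015]), and to fixed charge transportation. For the last of these, Chen, Li, and Liang [2025] obtain a cost factor $O(1/\varepsilon)$ with a violation of $1\pm\varepsilon$. If setups are free and each one nearly fills a period, MCL is essentially broadcast scheduling with time reversed, for which doubled capacity suffices (Gandhi et al. [2006]). For MCL itself we know of no earlier guarantee that is independent of both $P$ and $T$.

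Our main result, Theorem 7, is such a guarantee. Suppose that a solution of the relaxation by items has cost $Z$ and loads $B_j$, and that none of its lots takes more than $\ell_j$ units of time in period $j$. If $1/\alpha+1/\beta=1$, we round it to a production plan with

$$\text{cost}\le(\alpha+\varepsilon)Z,\qquad\text{load of period } j\le(\beta+\varepsilon)B_j+\Gamma\ell_j,$$

where $\Gamma$ is polynomial in $\alpha$, $\beta$, and $1/\varepsilon$.

For every feasible instance, the two ends of this curve give two randomized algorithms. One has cost within $1+\varepsilon$ of optimal and loads at most $\mathrm{poly}(1/\varepsilon)\,c_j$. The other has cost within a factor $\mathrm{poly}(1/\varepsilon)$ of optimal and loads at most $(1+\varepsilon)c_j+\mathrm{poly}(1/\varepsilon)\,t_{\max}$. Against solutions whose lots are small relative to the capacities, the curve is exactly the boundary between tractability and $\mathcal{NP}$-hardness.

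In Section 2 we describe the relaxation and collect the basic rounding tools. We also show that no trade-off arises if overtime is measured against the largest lot of the whole horizon. In Section 3 we prove the main theorem. In Section 4 we derive the algorithms and the matching lower bounds, and we show that the rounding results fail for speculative production costs. Two technical proofs are given in the appendices.

## 2. Basic results

Throughout the paper, $\eta$ is a parameter such that $1/\eta$ is an integer and $\eta\le1/10$. Running times are stated for fixed rational values of $\alpha$, $\beta$, $\varepsilon$, and $\eta$.

### 2.1. Fractional plans

**Definition 1.** A *schedule* for item $i$ is a vector $(x^i,y^i,s^i)$ that satisfies (2) and (5), with $y^i_j=1$ exactly when $x^i_j>0$. Its load in period $j$ is $x^i_j+t^iy^i_j$. A *plan* consists of one schedule for each item. A *fractional plan* consists of an explicitly listed probability distribution on finitely many schedules for each item. For a positive vector $\ell$, a fractional plan is *$\ell$-bounded* if each of these schedules has load at most $\ell_j$ in every period $j$.

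We write $Z$ for the expected cost of a fractional plan, $B^i_j$ for the expected load of item $i$ in period $j$, and $B_j=\sum_iB^i_j$. The Dantzig–Wolfe relaxation by items minimizes $Z$ over the $c$-bounded fractional plans with $B\le c$. It implies every valid inequality for a single item.

The following example shows where the trade-off comes from.

**Example 1.** Let $E_1,\dots,E_m$ be sets of $r$ items each, and let $a<r$ and $g\ge2$ be positive integers. Number the periods $0,\dots,m$. Setup times and holding costs are zero. A setup costs 1 in period 0 and nothing later. Each item of $E_j$ has demand $g^j$ in period $j$, and there are no other demands. Let $c_j=ag^j$ for $j\ge1$, and let $c_0$ be $a$ times the total demand.

An item can be made entirely in period 0 at cost 1, or just in time at no cost. In both cases its loads are at most $c_j/a$. Using the second schedule with probability $a/r$ gives a fractional plan with $B\le c$ and $Z\le P(1-a/r)$.

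Now suppose that $\beta ag/(g-1)\le r$, and consider a plan with loads at most $\beta c_j$. Then *every set $E_j$ contains an item that is set up in period 0*. Otherwise periods $1,\dots,j$ would have to produce $rg^j>\beta(c_1+\dots+c_j)$ units.

### 2.2. Lots

Fix an item and drop the superscript. Let $D_j=d_1+\dots+d_j$. We identify the units of demand with the points of the *axis* $(0,D_T]$. Unit $u$ is due in period $\delta(u)=\min\{j:D_j\ge u\}$. Making it in a period $\tau\le\delta(u)$ incurs the holding cost

$$\kappa(\tau,u)=h_\tau+\dots+h_{\delta(u)-1}.$$

Any assignment of the units to such periods, possibly fractional, defines a schedule.

A *lot* $e$ consists of a nonempty interval $I_e=(l_e,r_e]$ of the axis and a period $\tau_e$ with $\tau_e\le\delta(u)$ for all $u\in I_e$. It has load $t+|I_e|$ in period $\tau_e$, and

$$\operatorname{cost}(e)=q_{\tau_e}+\int_{I_e}\kappa(\tau_e,u)\,du.$$

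We say that $e$ contains or meets a set if $I_e$ does. A *piece* of $e$ is a lot with the same period whose interval lies in $I_e$.

A *tiling* is a set of lots whose intervals partition the axis. A schedule with cumulative production $X_j$ corresponds to the tiling by the nonempty intervals $(X_{j-1},X_j]$, which has the same cost and loads. From now on we allow a fractional plan to use arbitrary tilings, with each lot paying for its own setup. The *weight* $z_e$ is the probability that the tiling includes $e$, and only lots of positive weight are considered. The lots containing any given unit have total weight 1.

To *split* an item is to replace it by several items with the same setup time and costs, whose demands add up to the original ones. A plan for the new items gives a plan for the old one with no larger cost or loads.

We will sometimes use a lot for units other than its own.

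**Lemma 1.** *Let $e$ and $f$ be lots of one item with $l_e\le l_f$. The production of $f$ can serve any set of units to the right of $l_f$ of measure at most $|I_f|$. The cost in excess of $\operatorname{cost}(f)$ is at most $\kappa(\tau_e,v)$ for each unit $v$ served.*

*Proof.* Let $j$ be the due period of the units just to the right of $l_f$. Then $\tau_e,\tau_f\le j\le\delta(v)$. The cost of $f$ pays for holding all its production until period $j$. What remains is $\kappa(j,v)\le\kappa(\tau_e,v)$. ∎

### 2.3. Two rounding lemmas

A *choice* is a probability distribution on finitely many *options*, each of which has a cost and a nonnegative load in every period. The next lemma is a standard variant of the rounding theorems of Beck and Fiala [1981] and Karp et al. [1987].

**Lemma 2.** *Consider finitely many choices, and suppose that the load vector $a$ of every option satisfies $\sum_ja_j/\ell_j\le\Delta$. In polynomial time we can select one option from each choice so that the total cost is at most its expectation, and the total load of each period $j$ exceeds its expectation by at most $2\Delta\ell_j$.*

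*Proof.* Treat the probabilities as variables. Minimize the cost subject to one equation for each choice and one row for each period, which bounds its load by the original expectation. Take an optimal vertex and permanently fix the integral variables.

Suppose that $n>0$ variables remain, in $m$ choices, and that there are $r$ period rows. Then $2m\le n\le m+r$, so $n\le2r$. Hence in some row $j$ the coefficients of the remaining variables sum to at most $2\Delta\ell_j$. This row can never be violated by more than $2\Delta\ell_j$. Delete it and repeat. ∎

**Lemma 3.** *Let finitely many intervals $I_e$ have weights $w_e\ge0$, and let $w(u)=\sum_{e:u\in I_e}w_e$. In polynomial time we can list the distribution of a random nonnegative integer vector $N$ with $\mathbb EN_e=w_e$ and*

$$\lfloor w(u)\rfloor\le\sum_{e:u\in I_e}N_e\le\lceil w(u)\rceil\quad\text{for all } u.$$

*In particular, $u$ lies in an interval with $N_e\ge1$ with probability $\min\{1,w(u)\}$.*

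*Proof.* The constraint matrix has consecutive ones in each column. The inequalities and $N\ge0$ therefore define an integral polytope, and this polytope contains $w$. Write $w$ as a convex combination of its vertices. ∎

### 2.4. Preparing a fractional plan

An item can have arbitrarily many lots within an interval that is short compared with its setup time. Our first step removes this possibility.

**Lemma 4.** *Given an $\ell$-bounded fractional plan, we can split the items and construct, in polynomial time, a $2\ell$-bounded fractional plan with cost at most $(1+O(\eta))Z$ and loads at most $(1+O(\eta))B_j+O(\ell_j)$ that has the following property. For each item with $t>0$, the lots meeting any interval of length $x$ have total weight*

$$O\!\left(\eta^{-3}(1+x/t)\right).\tag{6}$$

*Proof.* See Appendix A. ∎

The second step is a form of the shifting technique of Hochbaum and Maass [1985].

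**Lemma 5.** *Let an $\ell$-bounded fractional plan be given, together with a number $\lambda>0$ for each of some of the items. For these items we can choose a cut point in every interval $(k\lambda/\eta,(k+1)\lambda/\eta]$, $k\in\mathbb Z$, and divide the lots of length less than $\lambda$ at the cut points, so that the cost grows by at most $\eta Z$ and the load of period $j$ by at most $\eta B_j+2\min\{\ell_j,t_{\max}\}$. The result is $3\ell$-bounded and can be found in polynomial time.*

*Proof.* In an interval that meets no lot of length less than $\lambda$, take the right endpoint. Polynomially many intervals remain. Regard a uniformly distributed point in each of them as a choice. The option $u$ incurs cost $z_eq_{\tau_e}$, and load $z_et$ in period $\tau_e$, for each lot $e$ that it divides. These lots have total weight at most 1.

A lot of length less than $\lambda$ contains at most $\eta$ cut points in expectation, and never more than two. Apply Lemma 2 with $\Delta=1$ and with $\min\{\ell_j,t_{\max}\}$ in place of $\ell_j$. (If $t_{\max}=0$, take the cheapest options.) ∎

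These two steps already suffice if overtime is measured on the same scale in all periods.

**Proposition 6.** *Let $0<\varepsilon\le1$ and $\ell_{\max}=\max_j\ell_j$. An $\ell$-bounded fractional plan can be rounded in polynomial time to a plan with cost at most $(1+\varepsilon)Z$ and loads at most $(1+\varepsilon)B_j+O(\varepsilon^{-5})\ell_{\max}$.*

*Proof.* Replace each $\ell_j$ by $\ell_{\max}$. Apply Lemma 4, and then Lemma 5 with $\lambda=3\ell_{\max}$. No lot now has a cut point in its interior. The cut points divide each axis into intervals of length at most $6\ell_{\max}/\eta$. Regard the restriction of the random tiling to each interval as a separate choice.

By (6), the load of such a choice, summed over all periods, has expectation $O(\eta^{-4})\ell_{\max}$. Condition on this sum being at most $1/\eta$ times its expectation. By Markov's inequality, expected costs and loads grow by a factor of at most $1/(1-\eta)$. Apply Lemma 2 with $\Delta=O(\eta^{-5})$, and take $\eta$ to be a small multiple of $\varepsilon$. ∎

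## 3. Rounding fractional plans

In this section we prove our main result, in which the overtime of a period is measured against the lots of that period alone.

**Theorem 7.** *Let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta=1$, and let $0<\varepsilon\le1$. There is a number $\Gamma$, bounded by a polynomial in $\alpha$, $\beta$, and $1/\varepsilon$, such that every $\ell$-bounded fractional plan can be rounded in expected polynomial time to a plan with cost at most $(\alpha+\varepsilon)Z$ and loads at most $(\beta+\varepsilon)B_j+\Gamma\ell_j$.*

The proof of Proposition 6 breaks down here because, as in Example 1, a long lot may overlap many short ones. If we cut the long lot, we pay for its setup many times. If we do not, $\Delta$ is unbounded.

Instead we divide the axis into cells. Over a typical cell, lots of weight about $1/\alpha$ span the whole cell, and lots of weight about $1/\beta$ start or end nearby. With a cost factor $\alpha$ we can buy long lots everywhere. With a load factor $\beta$ the nearby lots can supply the whole cell, provided that a long lot lends them a small initial stock. This second way of serving a cell is expensive, but its loads can be controlled with certainty. We use it only to repair the rare cells on which a random rounding fails.

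In this section $O(\cdot)$ may hide factors polynomial in $\alpha$ and $\beta$, and $1/\eta$ exceeds a suitable polynomial in $\alpha$, $\beta$, and $1/\varepsilon$. We first apply Lemma 4, and then Lemma 5 with $\lambda=t/\eta$ for each item with $t>0$. It suffices to prove the theorem for the resulting fractional plan, for which we again write $Z$, $B_j$, and $\ell_j$.

### 3.1. Cells

Fix an item and let $L=t/\eta^2$. A lot is *short* if its length is less than $t/\eta$, and *long* otherwise. A *wall* is a point of the closed axis that is not interior to a short lot. The walls form a closed set that includes both ends of the axis.

If $t=0$, every point is a wall. If $t>0$, every point $u$ other than the right end has a wall in $(u,u+2L]$. In that case (6) also shows that the lots meeting an interval of length $3L$ have weight at most $M$, where $2\le M=O(\eta^{-5})$.

Let $\pi=1/\alpha+2\eta$. An interval is *spanned* if the lots containing it have weight at least $\pi$.

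**Definition 2.** Let $u_0$ be the left end of the axis. Let $u_k$ be the largest wall beyond $u_{k-1}$ such that $J_k=(u_{k-1},u_k]$ is spanned or has length at most $2L$. The intervals $J_k$ are the *cells*. A cell is *big* if its length exceeds $2L$, and *small* otherwise. A lot is *local* to $J_k$ if it meets $J_k$ and does not contain $J_k\cup J_{k+1}$. Every lot that meets the last cell is local to it.

The wall $u_k$ exists also when $t=0$, because the interval up to the next endpoint of a lot is spanned. Note that big cells are spanned, and that each short lot lies within one cell.

**Lemma 8.** *The number of cells is polynomial. Each lot is local to at most three cells. Each point of a cell $J$ is contained in lots local to $J$ of total weight at least $1-\pi$.*

*Proof.* By the maximality of $u_k$, the interval $J_k\cup J_{k+1}$ is not spanned. This proves the last claim. It also shows that the interior of this interval contains an endpoint of a lot, which proves the first. A lot that meets exactly the cells $J_a,\dots,J_b$ can be local only to $J_a$, $J_{b-1}$, and $J_b$. ∎

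We now distribute cost and load over the cells. For a cell $J$ of item $i$, let

$$\Phi(J)=\sum_{e\text{ local to }J}z_eq_{\tau_e}+\sum_ez_e\int_{I_e\cap J}\kappa(\tau_e,u)\,du,$$

$$B^i_j(J)=\sum_{e:\tau_e=j}z_e\left(|I_e\cap J|+m_e(J)\,t\right).$$

Here $m_e(J)$ is 1 for a short lot local to $J$, 4 for a long lot local to $J$, and 0 otherwise. A long lot has $t\le\eta|I_e|$, so Lemma 8 gives

$$\sum_i\sum_J\Phi(J)\le3Z,\qquad\sum_JB^i_j(J)\le(1+12\eta)B^i_j.\tag{7}$$

The next lemma supplies the repairs. Put $\beta'=(1+\eta)(1+3\eta)/(1-\pi)$, so that $\beta'=\beta+O(\eta)$.

**Lemma 9.** *Let $K$ be a subinterval of a cell $J$, and suppose that the ends of $K$ are walls. In each of the following cases we can construct a family of choices whose options consist of $O(M/\eta)$ pieces, all lying in $K$, of lots local to $J$.*

1. *If $t>0$, there is a family of expected cost $O(1+|K|/L)\Phi(J)$ such that every selection of options covers $K$.*
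2. *Let $n$ be a positive integer with $V=|K|/n\ge L$, and divide $K$ into consecutive intervals $K_k=(v_{k-1},v_k]$ of length $V$. There is a family of expected cost $O(n/\eta)\Phi(J)$ such that, for every selection and every $k=1,\dots,n$, the selected pieces with left endpoint in $[v_{k-1},v_k)$ have total length at least $V$.*

*In both cases the pieces of a lot $e$ have expected total load at most $\beta'z_e(|I_e\cap K|+t)$ if $e$ is short, and at most $\beta'z_e(|I_e\cap K|+2t)$ if $e$ is long. The time needed is polynomial in the input size and in $|K|/L$ or $n$, respectively.*

*Proof.* See Appendix B. ∎

Suppose that $J$ is divided at a wall into at most two parts, and that Lemma 9 is applied to each. A short lot meets only one part. Hence the expected load of all these choices in period $j$ is at most $\beta'B^i_j(J)$.

### 3.2. Sampling lots

Let $\gamma=\min\{\alpha,\beta\}$. A lot is an *anchor* if it contains a big cell. When $\alpha\le\beta$, every lot that meets a small cell is also an anchor. All other lots are *ordinary*.

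Short anchors exist only when $\alpha\le\beta$. An anchor that meets a big cell $(u,u']$ has $l_e\le u$ or $r_e\ge u'$. The anchors meeting a big cell therefore have weight at most 2.

For each item, independently, we draw a *sample* in three steps.

1. Draw $R=\eta^{-3}$ independent tilings. Let $\hat z_e$ be the fraction of them that include $e$.
2. Apply Lemma 3 to the anchors with weights $\alpha\hat z_e$. Independently, apply it to the ordinary lots with weights $\gamma\hat z_e$. Denote the outcome by $N$, and call $e$ *open* if $N_e\ge1$.
3. For each big cell, list the lots containing it by nonincreasing length. Its *tail* consists of the first lot at which the cumulative $z$-weight reaches $1/\alpha+\eta$, together with all later lots. The cell is *deficient* if the lots containing it have $\hat z$-weight less than $1/\alpha$. Apply Lemma 3, with weights $z_e/\eta$, to the union of the tails of the deficient cells. The lots that receive a positive value are *reserves*.

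Thus $\mathbb EN_e\le\alpha z_e$ for every lot, and $\mathbb EN_e\le\beta z_e$ if $e$ is short or ordinary. Open anchors and reserves are called *providers*.

A lot may contain very many cells, so a union bound over cells cannot show that it is rarely a reserve. Instead we compare it only with longer lots, in the spirit of the quasi-uniform sampling of Varadarajan [2010].

**Lemma 10.** *A big cell is deficient with probability at most $\eta^6$, and a lot $f$ is a reserve with probability at most $\eta^5z_f$. Moreover, every big cell can be divided at a wall into at most two parts such that each part $(v,v']$ has a provider $e$ with $l_e\le v$ and $r_e\ge v'-2L$.*

*Proof.* Fix $f$. Among the lots $e$ that are at least as long as $f$, consider two classes: those with $l_e\le l_f<r_e$, and those with $l_f<l_e<r_f$. Lots in the second class have $r_e>r_f$. A tiling includes at most one lot of each class.

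Suppose that $f$ is in the tail of a deficient cell $J=(u,u']$. The lots that contain $J$ and are at least as long as $f$ have $z$-weight at least $1/\alpha+\eta$ and $\hat z$-weight less than $1/\alpha$. They are exactly the lots of the first class with $r_e\ge u'$ and the lots of the second class with $l_e\le u$.

Associate two random variables with a tiling: the right endpoint of its lot in the first class, and the left endpoint of its lot in the second. Give them the values $-\infty$ and $+\infty$, respectively, when there is no such lot. These variables do not depend on $J$. For one of them, the empirical distribution function of the $R$ tilings differs somewhere from the true one by more than $\eta/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart [1990]), a deviation of more than $x$ has probability at most $2\exp(-2Rx^2)$. Hence $f$ lies in the tail of some deficient cell with probability at most $4\exp(-1/(2\eta))\le\eta^6$. Since tails are nonempty, both probability bounds follow.

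A tail has weight at least $\pi-(1/\alpha+\eta)=\eta$, so the reserves cover every deficient cell. The open anchors cover every other big cell. Given a big cell $(u,u']$, take a provider $e$ with $l_e\le u$ and $r_e$ as large as possible. If $r_e\ge u'$, one part suffices.

Otherwise, take a provider $e'$ that contains the points just to the right of $r_e$. Then $l_{e'}>u$ by the choice of $e$. Since every provider is an anchor, $r_{e'}\ge u'$. Divide the cell at the first wall that is not to the left of $r_e$, and assign $e$ and $e'$ to the two parts. ∎

### 3.3. Serving cells directly

We treat the items one at a time. Before item $i$ is treated, some periods are declared *hot*, by a rule given below that depends only on the earlier items. A lot is hot if its period is. Let $\theta(u)$ be the weight of the hot lots of item $i$ that contain $u$.

The *critical* lots of a big cell are the anchors that meet it. Those of a small cell are all the lots that meet it. In both cases their weight is at most $M$.

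**Definition 3.** A critical lot $e$ of a cell $J$ is *spoiled* for $J$ if it is hot or if $\int_{I_e\cap J}\theta(u)\,du>\eta|I_e\cap J|$. The cell is *condemned* if the lots spoiled for it have weight more than $\eta$. It *fails* if it is condemned, if it is deficient, or if some lot spoiled for it is open.

A unit $u$ in a cell that does not fail is served *directly*, as follows. If some open ordinary lot that is not hot contains $u$, then one such lot serves it. Otherwise $u$ is divided among the open anchors containing it, in proportion to $N_e$.

To see that this is possible, let $\mu(u)$ be the $\hat z$-weight of the anchors containing $u$. If $\alpha\mu(u)\ge1$, then an open anchor contains $u$. If $\alpha\mu(u)<1$, then the cell is small, since it is not deficient. Also $\alpha>\beta$, since otherwise $\mu(u)=1$. Thus $\gamma(1-\mu(u))>\beta(1-1/\alpha)=1$, and an open ordinary lot contains $u$. This lot is critical and the cell does not fail, so the lot is not hot. In particular, anchors are used only where $\alpha\mu(u)\ge1$.

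No hot lot is used in direct service. We define the *booked load* of item $i$ in period $j$ as

$$W^i_j=(\text{load of direct service in period } j)+\beta'\sum_{J\text{ fails}}B^i_j(J).\tag{8}$$

**Lemma 11.** *There is a number $\beta''=\beta+O(\eta)$ such that, for every item $i$ and every fixed set of hot periods,*

1. $\mathbb EW^i_j\le\beta''B^i_j$ *for all $j$;*
2. $W^i_j\le\beta''B^i_j$ *if $j$ is hot;*
3. $W^i_j\le2R\ell_j$ *for all $j$.*

*Proof.* Statement 2 follows from (7). Statement 3 holds because the open lots come from $R$ tilings and $B^i_j\le\ell_j$.

For statement 1, consider an anchor $e$, a cell $J$, and a unit $u\in I_e\cap J$. Condition on the $R$ tilings, and suppose that $\mu=\mu(u)\ge1/\alpha$. Let $\hat\theta(u)$ be the $\hat z$-weight of the hot ordinary lots containing $u$. The probability that no ordinary lot is available for $u$ is at most $(1-\gamma(1-\mu))^++\gamma\hat\theta(u)$. This event is independent of $N_e$. The expected share of $u$ served by $e$ is therefore at most

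$$\frac{\alpha\hat z_e}{\lfloor\alpha\mu\rfloor}\left[(1-\gamma(1-\mu))^++\gamma\hat\theta(u)\right]\le\beta\hat z_e+\alpha\gamma\hat z_e\hat\theta(u).\tag{9}$$

The inequality is clear if $\alpha\le\beta$. If $\alpha>\beta$, it follows from $\alpha\beta=\alpha+\beta$, which gives

$$\alpha(1-\beta(1-\mu))=\beta(\alpha\mu-1)\le\beta\lfloor\alpha\mu\rfloor.$$

Two distinct lots $e$ and $f$ that contain $u$ never occur in the same tiling, so $\mathbb E[\hat z_e\hat z_f]\le z_ez_f$. Hence the right side of (9) has expectation at most $z_e(\beta+\alpha\gamma\theta(u))$.

If $e$ is spoiled for $J$, it serves nothing directly in $J$. Otherwise, integration shows that it serves at most $(\beta+\alpha\gamma\eta)z_e|I_e\cap J|$ units of $J$ in expectation. The same bound holds for an ordinary lot, since $\mathbb EN_e\le\beta z_e$. A short lot is open with probability at most $\beta z_e$.

Charge to $J$ its direct production, the setups of the short lots used in it, and its term in the sum in (8). Whether $J$ is condemned depends only on the hot periods.

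- If $J$ is condemned, its charge in period $j$ is $\beta'B^i_j(J)$.
- If $J$ is not condemned, it fails with probability at most $\alpha\eta+\eta^6$. Its expected charge is then at most $(\beta+O(\eta))B^i_j(J)$.

Only the setups of long lots remain uncharged. Their expected time in period $j$ is at most $\alpha\eta B^i_j$. Summing over the cells and using (7) proves statement 1. ∎

We can now state the rule. Let

$$S^i_j=\sum_{i'\le i}\left(W^{i'}_j-(1+\eta)\beta''B^{i'}_j\right).$$

Period $j$ is hot for item $i$ if $S^{i-1}_j>2R\ell_j/\eta^2$.

**Lemma 12.** *Every cell fails with probability at most $2\eta^6$. In every outcome,*

$$\sum_iW^i_j\le(\beta+O(\eta))B_j+O(\eta^{-5})\ell_j\quad\text{for all } j.\tag{10}$$

*Proof.* By Lemma 11, $S^i_j$ does not increase while $j$ is hot, and it never increases by more than $2R\ell_j$ in one step. This proves (10).

Let $\xi=\eta/(2R\ell_j)$. Since $0\le\xi W^i_j\le\eta$, we have $\exp(\xi W^i_j)\le1+(1+\eta)\xi W^i_j$. The sample of item $i$ is independent of the earlier items. Statement 1 of Lemma 11 therefore shows that $\exp(\xi S^i_j)$ is a supermartingale in $i$, with initial value 1. By Markov's inequality, a given period is hot for a given item with probability at most $\exp(-1/\eta)$.

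It follows that $\mathbb E\theta(u)\le\exp(-1/\eta)$. A critical lot is thus spoiled for a given cell with probability at most $(1+1/\eta)\exp(-1/\eta)$. Given the hot periods, the probability that a spoiled lot is open is at most $\alpha$ times the weight of the spoiled lots. So the cell fails with probability at most

$$\eta^6+(1/\eta+\alpha)\,M\,(1+1/\eta)\exp(-1/\eta)\le2\eta^6.\qquad∎$$

### 3.4. Repairing failed cells

We now complete the plan. The providers lend stock to the failed cells, and the loans are made smaller in periods that have many providers.

*Proof of Theorem 7.* Let $A^i_j\le\ell_j$ be the greatest length of a provider of item $i$ in period $j$, or 0 if there is none. Define

$$n_j=2+\left\lfloor\frac{\sum_iA^i_j}{\eta B_j+\ell_j}\right\rfloor.$$

This number exceeds the number of items by at most 2. For fixed $j$ the variables $A^i_j$ are independent, because each depends only on the sample of its item. Also $\mathbb EA^i_j\le(\alpha+1)B^i_j$. A sum of independent variables in $[0,\ell_j]$ with mean $m$ has second moment at most $m^2+\ell_jm$. Therefore

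$$\mathbb E\left[n_j^2\mid\text{sample of item } i\right]=O(\eta^{-2})\quad\text{for all } i,j.\tag{11}$$

*The repairs.* To each failed small cell apply case 1 of Lemma 9. Divide each failed big cell as in Lemma 10. Let $K$ be one of its parts, let $e$ be the provider of $K$, and put $n=n_{\tau_e}$. If $|K|<2nL$, apply case 1 of Lemma 9 to $K$. Otherwise apply case 2. In the latter case $|K|\ge4L$, so the first half of $K$ lies in $I_e$. Hence

$$K_1\subseteq I_e,\qquad t\le V\le2|I_e|/n.\tag{12}$$

Apply Lemma 2 once, to the resulting choices of all items together, with $\Delta=O(M/\eta)=O(\eta^{-6})$.

In case 1 the selected pieces serve all of $K$. In case 2, the pieces with left endpoint in $[v_{k-1},v_k)$ serve $K_{k+1}$, for $k<n$. We may apply Lemma 1 with any lot that contains the cell $J$. Averaging over these lots shows that the extra holding cost is at most $\Phi(J)/\pi\le\alpha\Phi(J)$. This leaves $K_1$ unserved. On the other hand, the pieces for $k=n$ provide a surplus of $V$ units, which is available for demand to the right of $K$.

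*The loans.* Fix an item $i$ and a period $j$. Consider from left to right the parts in case 2 whose provider has period $j$. Serve the first interval $K_1$ of each from the unused surplus of the earlier ones as far as possible, and produce the rest in period $j$. Surplus that is never used is not produced.

Each part adds as much to the surplus as it needs for its own first interval. By induction, the amount produced in period $j$ and the unused surplus both equal the largest $V$ seen so far. By (12), the load added to period $j$, including one setup, is at most $4A^i_j/n_j$. The sum over all items is at most $4(\eta B_j+\ell_j)$.

A unit $v\in K_1$ costs $\kappa(j,v)$ if it is made in period $j$. If it is taken from the surplus of an earlier part, its extra cost is again at most $\kappa(j,v)$, by Lemma 1 applied with the provider of that part. The provider $e$ of $K$ contains $K_1$ and serves nothing directly in this cell. Hence these costs, and the setup in period $j$, are covered by $\operatorname{cost}(e)$.

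*The loads.* All demand is now met. By (8) and the remark after Lemma 9, direct service and the selected pieces together have load at most $\sum_iW^i_j+2\Delta\ell_j$. Adding the loans and using (10), we find that in every outcome the load of period $j$ is at most

$$(\beta+O(\eta))B_j+O(\eta^{-6})\ell_j.$$

*The cost.* Direct service and the loans cost no more than the open lots and the reserves. By Lemma 10, the expected cost of these lots is at most $(\alpha+\eta^5)Z$.

For a big cell $J$, let $n(J)$ be the sum of $n_{\tau_e}$ over the providers of its at most two parts. For a small cell, let $n(J)=1$. The parts and their providers are determined by the sample of the item, so (11) gives $\mathbb E[n(J)^2]=O(\eta^{-2})$.

By Lemmas 2 and 9, the remaining cost is at most the sum of $O(n(J)/\eta)\Phi(J)$ over the failed cells. The Cauchy–Schwarz inequality and Lemma 12 give

$$\mathbb E\left[n(J)\mathbf 1_{\{J\text{ fails}\}}\right]\le O(\eta^{-1})\,(2\eta^6)^{1/2}=O(\eta^2).$$

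By (7), the remaining cost has expectation $O(\eta)Z$.

Choose $\eta$ so that, in terms of the original fractional plan, the load factor is at most $\beta+\varepsilon$ and the expected cost is at most $(\alpha+\varepsilon/2)Z$. Then $\Gamma=O(\eta^{-6})$. One run takes polynomial time. By Markov's inequality, its cost is at most $(\alpha+\varepsilon)Z$ with probability at least $\varepsilon/(2\alpha+2\varepsilon)$. We repeat until this happens. ∎

## 4. The approximation threshold

For $0<\rho\le1$, let $\mathrm{OPT}(\rho)$ be the least cost of a feasible solution of MCL in which no item has load more than $\rho c_j$ in any period $j$. Thus $\mathrm{OPT}=\mathrm{OPT}(1)$ is the optimal value of MCL.

### 4.1. Approximation algorithms

The relaxation can be solved approximately by known methods.

**Proposition 13.** *If $\mathrm{OPT}(\rho)<\infty$, we can find in polynomial time a $\rho c$-bounded fractional plan with $Z\le(1+\varepsilon)\mathrm{OPT}(\rho)$ and $B\le(1+\varepsilon)c$.*

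*Proof.* Scale the data, including the numbers $\rho c_j$, to integers. For fixed setups MCL is a network flow problem, so $\mathrm{OPT}(\rho)$ is an integer.

For a trial value $Z_0>0$, consider minimizing the largest of $Z/Z_0$ and the ratios $B_j/c_j$ over all $\rho c$-bounded fractional plans. This is a min-max resource sharing problem. It can be solved within a factor $1+\varepsilon$ by polynomially many calls to an approximation scheme for minimizing a nonnegative combination of cost and loads for one item (Grigoriadis and Khachiyan [1996], Müller, Radke, and Vygen [2011]). That subproblem is single-item capacitated lot-sizing, which has a fully polynomial approximation scheme (van Hoesel and Wagelmans [2001]). For $Z_0=0$, omit the cost ratio and fix all variables of positive cost at zero.

The value found is at most $1+\varepsilon$ whenever $Z_0\ge\mathrm{OPT}(\rho)$. Binary search over the integers $Z_0$ completes the proof. ∎

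Our first consequence of Theorem 7 places no restriction on lot sizes.

**Corollary 14.** *For $0<\varepsilon\le1$ there is a number $C$, polynomial in $1/\varepsilon$, such that for every feasible instance of MCL we can find in expected polynomial time*

1. *a plan with cost at most $(1+\varepsilon)\mathrm{OPT}$ and loads at most $Cc_j$;*
2. *a plan with cost at most $C\cdot\mathrm{OPT}$ and loads at most $(1+\varepsilon)c_j+Ct_{\max}$.*

*Proof.* It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$, and we may assume that $1/\varepsilon$ is a large integer. Start from Proposition 13 with $\rho=1$. Statement 1 is Theorem 7 with $\alpha=1+\varepsilon$ and $\ell=c$.

For statement 2, take $\beta=1+\varepsilon$, let $\Gamma$ be as in Theorem 7, and put $k=\lceil\Gamma/\varepsilon\rceil$. We split every item into $k$ items with smaller lots. If $t=0$, each of them receives a fraction $1/k$ of every demand and every lot.

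If $t>0$, apply Lemma 5 with $\eta=\varepsilon$ and $\lambda=t/\varepsilon$, and put $L=t/\varepsilon^2$. Assign the intervals between consecutive cut points cyclically to the $k$ new items. The axis of a new item is the concatenation of its intervals, so each tiling induces a tiling for each new item. All but polynomially many cut points are multiples of $L$, and therefore this can be computed in polynomial time.

Lots shorter than $\lambda$ are not divided further. A lot of length $x\ge\lambda$ meets at most $x/L+3$ of the intervals, each of length at most $2L$. It becomes at most $\min\{k,x/L+3\}$ lots of length at most $2x/k+8L$. The additional setup time is at most $t(x/L+2)\le3\varepsilon x$.

The new fractional plan has cost $O(k)\mathrm{OPT}$ and loads at most $(1+O(\varepsilon))c_j+O(t_{\max})$. It is $\ell$-bounded for $\ell_j=2c_j/k+9t_{\max}/\varepsilon^2$. Now apply Theorem 7. ∎

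### 4.2. Lower bounds

We combine Example 1 with the following result.

**Proposition 15.** (Guruswami and Lee [2018]) *Let $Q,k\ge2$ be integers and let $\varepsilon>0$. Given a $Qk$-uniform hypergraph, it is $\mathcal{NP}$-hard to distinguish between the following cases.*

1. *The vertices can be colored with $k$ colors so that every color appears at least $Q-1$ times in every edge.*
2. *Every set containing an $\varepsilon$ fraction of the vertices contains an edge.*

**Theorem 16.** *Let $\alpha,\beta\ge1$. Consider the problem of finding, for an instance with $\mathrm{OPT}(\rho)<\infty$, a plan with cost at most $\alpha\,\mathrm{OPT}(\rho)$ and loads at most $\beta c_j$.*

1. *If $1/\alpha+1/\beta<1$, the problem can be solved in expected polynomial time for every sufficiently small $\rho>0$, where the bound on $\rho$ depends only on $\alpha$ and $\beta$.*
2. *If $1/\alpha+1/\beta>1$, the problem is $\mathcal{NP}$-hard for every fixed $0<\rho\le1$, even with zero setup times and holding costs.*

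*Proof.* For statement 1, choose $\alpha_0<\alpha$ and $\beta_0<\beta$ with $1/\alpha_0+1/\beta_0=1$. Proposition 13 and Theorem 7 give the cost factor $(1+\varepsilon)(\alpha_0+\varepsilon)$ and the capacity factor $(1+\varepsilon)(\beta_0+\varepsilon)+\Gamma\rho$. Choose first $\varepsilon$ and then $\rho$ small enough.

For statement 2, choose integers $0<k'<k$ with $1-1/\alpha<k'/k<1/\beta$. Put $r=Qk$ and $a=Qk'+k-k'$, where $Q$ is so large that $\beta a<r$ and $a\ge1/\rho$. Choose $g$ with $\beta ag/(g-1)\le r$, and choose $\varepsilon$ with $\alpha(1-k'/k)<1-\varepsilon$. Given a hypergraph, build the instance of Example 1 with the vertices as items and the edges as the sets $E_j$. (If the vertices carry weights, use these as the setup costs in period 0.) The instance has polynomial encoding length.

In the first case of Proposition 15, the $k'$ largest color classes contain at least $Pk'/k$ items. They meet each edge in at most $Qk-(k-k')(Q-1)=a$ items. Making these items just in time, and the others in period 0, shows that $\mathrm{OPT}(\rho)\le(1-k'/k)P$.

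In the second case, consider any plan with loads at most $\beta c_j$. The items not set up in period 0 contain no edge, so the plan costs more than $(1-\varepsilon)P>\alpha(1-k'/k)P$. A solution of our problem therefore distinguishes the two cases. ∎

Taking $\rho=1$, we see that both parts of Corollary 14 become $\mathcal{NP}$-hard for any $C<1+1/\varepsilon$.

The same example limits the strength of relaxations, without any complexity assumption. Let $X_j$ be the set defined by (2), (4), (5), and the capacity constraint of period $j$ alone. Every inequality obtained from a single-item relaxation, or from the single-period model PI of Miller, Nemhauser, and Savelsbergh [2003], is valid for some $X_j$.

**Proposition 17.** *Let $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$, and let $0<\rho\le1$. There is a feasible instance with a $\rho c$-bounded fractional plan, whose mean lies in $\bigcap_j\operatorname{conv}(X_j)$, such that every plan with loads at most $\beta c_j$ costs more than $\alpha Z$.*

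*Proof.* In Example 1 choose $a\ge1/\rho$ and $r$ with $1-1/\alpha<a/r<1/\beta$, and choose $g$ as before. Let the sets $E_j$ be all the $r$-subsets of the items. Every plan with loads at most $\beta c_j$ costs at least $P-r+1$. For large $P$ this exceeds $\alpha P(1-a/r)=\alpha Z$.

Fix $j\ge1$. Make a uniformly random $a$-subset of $E_j$ just in time. Do the same for each item outside $E_j$ with probability $a/r$, and make all remaining items in period 0. Every outcome lies in both $X_j$ and $X_0$, and the mean is that of the fractional plan of Example 1. ∎

Since $\rho$ is arbitrary, no value of $\Gamma$ makes the conclusion of Theorem 7 true for a pair of factors whose reciprocals sum to more than 1. This remains so after all single-period inequalities are added to the relaxation.

### 4.3. Speculative production costs

Finally, we show that our assumption on production costs cannot be dropped from Proposition 6 or Theorem 7.

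**Proposition 18.** *Let $\alpha,\beta\ge1$. If arbitrary nonnegative production costs are allowed, there is an instance with constant capacity $c$ and a $c$-bounded fractional plan with $B_j\le c$, such that every plan with loads at most $\beta c$ costs more than $\alpha Z$.*

*Proof.* Let $m=\lceil8\beta\rceil$ and $P=m2^m$. Form a rooted tree of depth $m$ in which each internal node has one child for every partition of the items into groups of size $m$. Number the leaves $1,\dots,n$ from left to right, and let $a(v),\dots,b(v)$ be the leaves in the subtree of node $v$. Choose $G>\alpha Pn$.

For each node $v$ other than the root, create one period for each group of its partition. In this period the unit production cost is $G^{-b(v)}$. A setup is free for the members of the group and costs $G$ for other items. Order the periods by $a(v)$.

For each leaf $k$, every item has demand $G^k$ in the last period with $a(v)=k$. Holding costs are zero. The setup time $t$ of every item equals its total demand, and $c=2t$.

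In the fractional plan, an item chooses a depth uniformly from $1,\dots,m$. For each node $v$ at that depth, it makes the demands $a(v),\dots,b(v)$ in its free period at $v$. Then $B_j\le c$ and $Z\le Pn$.

A plan with loads at most $\beta c$ sets up at most $2\beta$ items in any period. Walk down from the root, and let $U$ be the set of items that have no free setup at the nodes visited so far. While $|U|\ge m$, move to a child whose partition places $U$ in $\lceil|U|/m\rceil\le2|U|/m$ groups. This removes at most $4\beta|U|/m\le|U|/2$ items from $U$.

We thus reach a leaf $k$ with $U\ne\emptyset$. An item of $U$ either pays a setup cost $G$, or makes its demand $G^k$ at nodes with $b(v)<k$. In both cases the cost is at least $G>\alpha Z$. ∎

## 5. Conclusions and future directions

For non-speculative costs, the error of the relaxation by items does not grow with the horizon or with the number of items. When lots are small relative to the capacities, its worst case is described exactly by the curve $1/\alpha+1/\beta=1$. Single-period inequalities do not move this curve, and it is $\mathcal{NP}$-hard for any method to cross it.

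The lower bounds use capacities that grow geometrically, and some variation in the capacities is necessary. If they are constant, Propositions 6 and 13 give cost at most $(1+\varepsilon)\mathrm{OPT}(\rho)$ and loads at most $(1+\varepsilon)c$ as soon as $\rho$ is below a constant multiple of $\varepsilon^6$.

Several questions remain open. Our bound on $\Gamma$ is far too large for practical use, and we have not tried to optimize it. For $\rho=1$, Corollary 14 determines the ends of the trade-off only up to a polynomial. It would be interesting to know whether $C=O(1/\varepsilon)$ is possible, and whether the threshold of Theorem 16 holds with $\rho=1$ when setup times are zero. Finally, our repairs rely on the fact that stock can be carried forward to any later demand. Models with bounds on inventory, or with several production levels, seem to require further ideas.

## Appendix A: Proof of Lemma 4

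Items with $t=0$ are left unchanged. For an item with $t>0$, put $\zeta=\eta^2t$. Let $X_j$ be its random cumulative production and $\bar s_j=\mathbb EX_j-D_j$ its expected inventory. Let $\bar y_j$ be the probability of a setup in period $j$, and let $Y_j=\bar y_1+\dots+\bar y_j$.

*Epoch* $k$ consists of the periods $j$ with $\lfloor D_j/\zeta\rfloor=k$. Such a period is *low* if $\mathbb EX_j\le(k+2)\zeta$. The low periods of an epoch are consecutive. We have $\bar s_j\le2\zeta$ if $j$ is low, and $\bar s_j>\zeta$ otherwise. We will split the item where inventory is low, and merge tiny lots where it is not.

*Step 1: marking periods.* In each interval $(r/\eta,(r+1)/\eta]\subseteq(0,Y_T]$, $r\in\mathbb Z$, we pick a point, and we mark the period $j$ for which $(Y_{j-1},Y_j]$ contains it. Let

$$w_{jk}=\left|(Y_{k-1},Y_k]\cap(Y_j-1,Y_j]\right|.$$

Charge a mark on $j$ with cost $\sum_kw_{jk}q_k$ and with load $2tw_{jk}$ in each period $k$. Note that $\sum_kw_{jk}\le1$, and that $t\le\ell_k$ whenever $w_{jk}>0$.

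If the points are uniformly distributed, period $j$ receives at most $\eta\bar y_j$ marks in expectation. For any $v$, the periods $j$ with $v\le Y_j<v+1$ have $\sum\bar y_j\le2$. Integrating over $v\in(Y_{k-1},Y_k]$ gives $\sum_j\bar y_jw_{jk}\le2\bar y_k$. By Lemma 2 with $\Delta=2$, we can fix the marks of all items so that the charged cost is at most $2\eta Z$ and the charged loads are at most $4\eta B_k+4\ell_k$.

Any run of consecutive unmarked periods has $\sum\bar y_j<2/\eta$.

*Step 2: splitting the item.* Let $a<b$ be consecutive members of the set consisting of $0$, $T$, and the marked low periods. Create a new item with the demands of periods $a+1,\dots,b$. Its axis is $(D_a,D_b]$, and we discard the item if this is empty.

To obtain its tiling, draw the original schedule and intersect the lots of periods $a+1,\dots,b$ with the new axis. This leaves the interval $(D_a,\min\{X_a,D_b\}]$. If this interval is nonempty, it becomes a single *opening lot*.

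We choose the period of the opening lot by rounding along the cumulative setups, a standard device (see Bertsimas, Teo, and Vohra [1999]). Generate the schedule from a variable $U$, uniform on $(0,1)$, in such a way that $X_a$ is a nonincreasing function of $U$. Place the opening lot in the period $k\le a$ with $Y_a-U\in(Y_{k-1},Y_k]$. This period exists almost surely, because $X_a>D_a$ implies $U\le\Pr[X_a>D_a]\le Y_a$. Period $k$ is chosen with probability at most $w_{ak}$.

Expected holding costs do not increase. To see this, fix a unit $u\in(D_a,D_b]$ and a period $k<a$, and let $p=\Pr[X_a\ge u]$. The unit is now made in period $k$ or earlier with probability $(p-(Y_a-Y_k))^+$. Originally this probability was $\Pr[X_k\ge u]$. That is at least as large, because $X_k<u\le X_a$ requires a setup in one of the periods $k+1,\dots,a$. For $k\ge a$ the two probabilities are equal.

Now condition on the event $X_a-D_a\le2\eta t$. Since $a$ is low or $a=0$, this event has probability at least $1-\eta$. Expected costs and loads thus grow by a factor of at most $1/(1-\eta)$. The opening lot now has load at most $2t$. Up to the same factor, its load and setup cost are covered by the charges of Step 1. Every other lot is a piece of an original lot, and each original lot gives a piece to at most one new item.

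*Step 3: merging tiny lots.* In each tiling of the new item, *protect* the points $D_b$ and $\min\{X_a,D_b\}$. Also protect $X_j$ for every low period $j$ with $a<j<b$ and $X_j\le\min\{D_j+\zeta,D_b\}$. Move every other boundary between lots to the right, to the nearest point that is protected or is a multiple of $\eta\zeta$. Delete the lots that become empty.

The result is a tiling, since the order of the boundaries is preserved and no lot moves to earlier demand. The opening lot is unchanged. Every other lot grows by at most $\eta\zeta\le\eta t$. Hence loads grow by a factor of at most $1+\eta$, and the fractional plan is $2\ell$-bounded.

The inventory of period $j$ changes only if $a<j<b$, and then by at most $\eta\zeta$. If $j$ is not low, this is less than $\eta\bar s_j$. If $j$ is low, a change requires $X_j-D_j>\zeta$, which has conditional probability at most $\bar s_j/((1-\eta)\zeta)$. So the total holding cost grows by $O(\eta)Z$.

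*Step 4: counting lots.* Consider the right endpoints of lots that lie in $[k\zeta,(k+1)\zeta)$. Apart from $1/\eta$ multiples of $\eta\zeta$ and two further points, they are values $X_j$ of low periods $a<j<b$ in epoch $k-1$ or epoch $k$.

In each epoch these periods form a run of unmarked periods. The number of distinct values $X_j$ in a run is at most one more than the number of its setups. Its expectation is therefore at most $1+2/(\eta(1-\eta))$. Thus $[k\zeta,(k+1)\zeta)$ contains $O(1/\eta)$ right endpoints in expectation.

An interval of length $x$ meets at most $2+x/\zeta$ such ranges, and at most one lot of a tiling meets it without ending in it. This proves (6). All the distributions constructed have polynomial support and can be listed in polynomial time. ∎

## Appendix B: Proof of Lemma 9

Consider the lots local to $J$ that meet $K$, and restrict them to $K$. By Lemma 8, the weights $z_e/(1-\pi)$ cover each point of $K$ at least once. With weights $z_e$, the restricted lots cost at most $\Phi(J)$.

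*Case 1.* Divide $K$ at walls into segments of length at most $3L$, all but the last of which are longer than $L$. This is possible because, as long as more than $3L$ remains beyond the current point $u$, there is a wall in $(u+L,u+3L]$.

For each segment, apply Lemma 3 to the intersections of the lots with the segment, using the weights $z_e/(1-\pi)$. Every outcome covers the segment, and the expected number of pieces is at most $M/(1-\pi)$. Condition on this number being at most $M/(\eta(1-\pi))$. The resulting distribution is the choice for the segment. In it, the piece of $e$ has expected multiplicity at most $z_e/((1-\eta)(1-\pi))$.

There are at most $1+|K|/L$ segments, which gives the bound on the cost. A short lot meets only one segment. A long lot meets at most $2+|I_e\cap K|/L$ of them, so its pieces have total load at most $(1+\eta^2)|I_e\cap K|+2t$. The bounds on the loads follow, since $(1+\eta^2)/(1-\eta)\le(1+\eta)(1+3\eta)$.

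*Case 2.* Let $\sigma=\eta V$, so that $\sigma\ge t/\eta$. Divide each restricted lot into $\lceil|I_e\cap K|/\sigma\rceil\le n/\eta$ pieces of equal length, and give each piece the weight $(1+3\eta)z_e/(1-\pi)$. Short lots are not divided. The pieces of any lot have total load at most $(1+\eta)|I_e\cap K|+t$. Thus the bounds on cost and load hold for any family of choices in which the expected multiplicity of each piece equals its weight.

Fix $k$, and consider the pieces with left endpoint in $[v_{k-1},v_k)$. They include every piece that contains a point of $(v_{k-1}+\sigma,v_k]$. Their weighted total length is therefore at least

$$(1+3\eta)(V-\sigma)\ge V+\sigma.$$

We group these pieces as in Shmoys and Tardos [1993]. List them by nonincreasing length, and form consecutive groups of weight 1, sharing the weight of a piece between groups where necessary. Complete the last group with an empty option. Each group is a choice.

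Every option in a group is at least as long as the mean length in the next group. The mean length in the first group is at most $\sigma$. Hence any selection of one option from each group has total length at least $(V+\sigma)-\sigma=V$. ∎
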